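# Exploration Scavenging with a Single Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Langford, Strehl and Wortman (2008), which bounds the error of evaluating a contextual bandit policy on data logged by an adaptive, input-independent exploration policy. We give a short proof from first principles. One potential function starts at $k$, the number of actions, and grows by at most 1 per round in expectation. A single use of Markov's inequality then yields the theorem, with its factor $2kT$ reduced to $k+T$. The proof needs no Azuma or Hoeffding inequality, no reindexing by random times, no parameter tuning, and no union bound over sample sizes. The same calculation also improves $\ln T$ to $\ln\ln T$, which is the correct order.

## 1. Introduction

In the contextual bandit problem, an agent repeatedly sees an input, takes one of $k$ actions, and learns the reward of that action alone. Systems of this kind accumulate large logs, and it is natural to use those logs to judge policies that were never run. Langford et al. (2008) showed that this can be done even without randomized exploration, provided that the logging policy ignores the current input. Their method, *exploration scavenging*, divides each reward by the number of times its action appears in the log.

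The difficulty in the analysis is that these counts depend on the rewards, so a deviation bound for a fixed sample size does not apply. The original proof works around this in three stages. It reindexes the data by the random times at which each action is taken, applies Azuma's inequality to every prefix, and takes a union bound over all actions and all possible counts.

In this paper, we replace all three stages with one induction over the rounds in their original order. We begin with an example showing that adaptive counts carry a real cost. We then prove the theorem, and finally read off a tighter bound that matches the example. The proof itself is contained in Section 3.2 and uses no outside result beyond Markov's inequality.

The potential we use is borrowed from online learning. Exponentials of squared normalized sums underlie NormalHedge (Chaudhuri et al., 2009) and coin betting (Orabona & Pál, 2016). Luo and Schapire (2014; 2015) add up one-sided potentials $\exp([R]_+^2/(3C))$ over experts and show that the total grows logarithmically. They also observe that such potentials give high-probability bounds without concentration inequalities.

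To our knowledge, the closest argument is that of Chen et al. (2026, Theorem 4). For a sum $S$ of $T$ fair signs with predictable weights whose squares sum to $V$, they prove $E[\exp(cS^2/V)]=O(T)$ for $c\le 1/4$. They expand the square, bound the cross term, and distinguish two cases. Our calculation opens in the same way. What we add is a version for arbitrary $[0,1]$ rewards at the required constant $1/2$, in which one use of convexity replaces the cases and gives a decaying increment, together with its application to policy evaluation.

## 2. The Contextual Bandit Setting

Fix an input space $\mathcal X$, actions $\mathcal A=\{1,\dots,k\}$, and a distribution $D$ on pairs $(x,\vec r)\in\mathcal X\times[0,1]^k$. An exploration policy $\pi$ produces a log over rounds $t=1,\dots,T$ as follows:

1. The policy selects $a_t\in\mathcal A$, using the earlier rounds and any private randomness.
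2. A pair $(x_t,\vec r_t)\sim D$ is drawn, independently of the earlier rounds and $a_t$ taken together.
3. The triple $(x_t,a_t,r_{t,a_t})$ is recorded.

Placing the action first expresses the hypothesis of Langford et al. (2008) that $\pi$ may depend on history but not on $x_t$. We call such a policy *input-independent*. Nothing else is assumed about it.

Given a fixed policy $h:\mathcal X\to\mathcal A$, its value and the scavenging estimate of that value are

$$V_D(h)=E_{(x,\vec r)\sim D}[r_{h(x)}],\qquad \hat V_D(h)=\sum_{t=1}^T\frac{r_{t,a_t}I(h(x_t)=a_t)}{T_{a_t}},$$

where $T_a=|\{t:a_t=a\}|$. If some $T_a$ is zero, the error bounds below are read as $+\infty$.

## 3. Evaluating Policies

In this section, we study error bounds of the form $\sum_a\sqrt{2L/T_a}$. We first show that $L$ must grow with $T$. We then prove the main theorem, sharpen it, and compare the proof with earlier ones.

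### 3.1. An Impossibility Result

If the actions were fixed in advance, $L$ could be taken independent of $T$. An adaptive policy, however, can abandon an action just when its average is most misleading. The following theorem is the classical optional stopping example (Robbins, 1952) in the present notation. No later proof depends on it.

**Theorem 1** *There are a problem $D$ with $k=2$, a policy $h$, and input-independent exploration policies $\pi_T$ such that, with probability tending to 1 as $T\to\infty$,*

$$|V_D(h)-\hat V_D(h)|>\sum_{a=1}^2\sqrt{\frac{\ln\ln T}{16\,T_a}}.$$

**Proof:** Let $h\equiv1$, let $r_1$ be uniform on $\{0,1\}$, and let $r_2=0$. Write $W_n=\sum_{t\le n}(2r_{t,1}-1)$, a simple random walk. The policy $\pi_T$ takes action 1 through the first round $n$ at which $W_n>\sqrt{n\ln\ln T}$ or $n=\lfloor T/2\rfloor$, and takes action 2 afterwards. Thus $T_1\le T_2$.

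By the theorem of Darling and Erdős (1956), $(2\ln\ln m)^{-1/2}\max_{n\le m}W_n/\sqrt n\to1$ in probability. With probability tending to 1, the threshold is therefore crossed by round $\lfloor T/2\rfloor$. The error is then $W_{T_1}/(2T_1)>2\sqrt{\ln\ln T/(16T_1)}$, which is at least the stated sum. ∎

### 3.2. Proof of the Main Theorem

We now track the error of every action at once. Let

$$\mu_a=E_{(x,\vec r)\sim D}[r_aI(h(x)=a)],\qquad Z_t=r_{t,a_t}I(h(x_t)=a_t)-\mu_{a_t}.$$

Let $N_{t,a}$ be the number of rounds $\tau\le t$ with $a_\tau=a$, and let $S_{t,a}$ be the sum of $Z_\tau$ over those rounds. The potential is

$$\Phi_t=\sum_{a=1}^k\exp\left(\frac{S_{t,a}^2}{2N_{t,a}}\right),$$

where an exponent $0/0$ is read as 0, so that $\Phi_0=k$.

Theorem 2 shows that the potential grows slowly. The reason is that taking an action enlarges the denominator of its exponent. Apart from a small additive term, the new noise wins back at most half of the resulting decrease.

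**Theorem 2** *For every $D$, every $h$, and every input-independent exploration policy,*

$$E[\Phi_T]\le k+E\left[\sum_{t=1}^T\frac1{N_{t,a_t}}\right]\le k+T.$$

**Proof:** Let $E_t$ denote expectation given the first $t-1$ rounds and the action $a_t=a$. Only the term of action $a$ changes in round $t$. Write $e^u$ for its old value, and put $n=N_{t,a}$ and $s=S_{t-1,a}$. The conditioning fixes these numbers, and they satisfy $u\ge0$, $|s|\le n-1$, and $s^2=2(n-1)u$, including when $n=1$.

By input independence, $Z_t$ is conditionally a $[0,1]$-valued variable minus its mean $\mu_a$. Hence $|Z_t|\le1$, $E_t[Z_t]=0$, and $E_t[Z_t^2]\le\mu_a-\mu_a^2\le1/4$. The new term satisfies

$$\begin{aligned}
E_t\left[\exp\left(\frac{(s+Z_t)^2}{2n}\right)\right]
&\le\exp\left(\frac{s^2+1}{2n}\right)E_t\left[e^{sZ_t/n}\right]\\
&\le\exp\left(\frac{s^2+1}{2n}\right)\left(1+\frac{s^2}{4n^2}\right)\\
&\le\exp\left(\Big(1-\frac1{2n}\Big)u+\frac1{2n}\right)\\
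&\le\Big(1-\frac1{2n}\Big)e^u+\frac e{2n}\ \le\ e^u+\frac1n.
\end{aligned}$$

The first inequality uses $Z_t^2\le1$. The second uses $e^y\le1+y+y^2$ for $|y|\le1$, which holds because $\sum_{j\ge2}1/j!<1$. The third uses $1+y\le e^y$, together with $s^2/(2n)=u-u/n$ and $s^2/(4n^2)\le u/(2n)$. The fourth is convexity of the exponential between the points $u$ and $1$, and the last holds because $e-e^u\le2$.

Thus $E_t[\Phi_t]\le\Phi_{t-1}+1/N_{t,a_t}$. Take expectations and sum over $t$, noting that $N_{t,a_t}\ge1$. ∎

The main theorem, Theorem 3 of Langford et al. (2008), is now immediate.

**Theorem 3** *Let $D$ be any contextual bandit distribution with rewards in $[0,1]$, let $h$ be any policy, and let the log be generated by any input-independent exploration policy. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|V_D(h)-\hat V_D(h)|\le\sum_{a=1}^k\sqrt{\frac{2\ln((k+T)/\delta)}{T_a}}\le\sum_{a=1}^k\sqrt{\frac{2\ln(2kT/\delta)}{T_a}}.$$

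**Proof:** By Theorem 2 and Markov's inequality, $\Phi_T\le(k+T)/\delta$ with probability at least $1-\delta$. On this event each term of $\Phi_T$ obeys the same bound, so $S_{T,a}^2\le2T_a\ln((k+T)/\delta)$ for every $a$. If some $T_a=0$, there is nothing to prove. Otherwise, since $V_D(h)=\sum_a\mu_a$,

$$\hat V_D(h)-V_D(h)=\sum_{a=1}^k\frac{S_{T,a}}{T_a},$$

and the triangle inequality gives the first bound. The second holds because $k+T\le2kT$. ∎

### 3.3. A Tighter Bound

So far we have bounded each increment $1/N_{t,a_t}$ by 1. Adding up the increments instead gives a better dependence on $T$.

**Corollary 4** *Under the conditions of Theorem 3, with probability at least $1-\delta$,*

$$|V_D(h)-\hat V_D(h)|\le\sum_{a=1}^k\sqrt{\frac{2\ln\big(k(2+\ln T)/\delta\big)}{T_a}}.$$

**Proof:** On every run, $\sum_t1/N_{t,a_t}=\sum_a\sum_{n=1}^{T_a}1/n\le k(1+\ln T)$. Theorem 2 gives $E[\Phi_T]\le k(2+\ln T)$, and we use this in place of $k+T$ in the preceding proof. ∎

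By Theorem 1, the order $\ln\ln T$ cannot be improved in a bound of this form. Rates of this order are already known, for example by peeling over geometric ranges of the count (Garivier & Moulines, 2008). Here the rate needs no additional device.

### 3.4. Comparison with Earlier Proofs

The shortest earlier proof we know is the original one. In a textbook variant, the reindexing is replaced by a stack of rewards drawn in advance for each action (Lattimore & Szepesvári, 2020). Both are brief because they quote a concentration inequality, and both need the fact that adaptively selected observations still satisfy its hypotheses.

A second route is the method of mixtures (de la Peña et al., 2004). Abbasi-Yadkori et al. (2011, Section 3) compare the two routes for adaptive counts.

Written out in full, these proofs and ours all contain a one-step exponential moment bound, an induction, and Markov's inequality. The following table lists what each needs in addition.

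| Proof | Additional steps |
|---|---|
| Azuma or Hoeffding | Justify the reindexing or the change of model; optimize a Chernoff parameter for each count; combine $2kT$ one-sided events |
| Mixtures | Integrate a family of supermartingales against a Gaussian; evaluate the integral; convert $T_a+1$ to $T_a$; combine $k$ events |
| Section 3.2 | Expand a square and apply convexity once; bound each term of a positive sum by the sum |

The saving comes from placing the random count inside the potential. The next count is known once $a_t$ is chosen, so each step treats it as a constant, and its possible final values never have to be enumerated.

## 4. Conclusion

We have shown that the exploration scavenging guarantee follows, with its original hypotheses and constants, from a one-round inequality for a single potential. Input independence enters only in the mean and variance of the current observation. The argument is self-contained, and it also gives the optimal order of dependence on the length of the log.
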